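# Overlapping Neighborhoods Repair Plug-in Budget Allocation in Contextual Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CONE rule of Jin et al. (2023) samples a continuum of contexts from a plug-in estimate of a rate-optimal static density. Its only known error exponent vanishes with its exploration floor, and experience with finite problems suggests that this loss is real. We prove that it is not. At every interior context with a unique best decision, CONE attains a fraction of the exact exponent of its static target, and the fraction does not depend on the floor, the cap or the dimension. As the dimension grows, the ratio of the two exponents tends to one. The cause is the overlap between neighborhoods, which lets well-sampled contexts correct their starved neighbors. If balls are replaced by dyadic cells, the exponent does vanish with the floor.

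## 1. Introduction

Budget allocation rules for ranking and selection are usually derived in two steps. One first finds the static allocation that maximizes the decay rate of the Probability of False Selection (PFS). This allocation depends on unknown means and variances, so one then replaces them by running estimates. The rate guarantee concerns the first step and need not survive the second.

Jin et al. (2023) carry this recipe to a continuum of contexts. Their Shrinking Neighborhood Estimation (SNE) averages $m$ observations from a ball of volume proportional to $m^{-\xi}$, and its PFS after $t$ runs decays exponentially in $t^{1/(1+\xi)}$. Their Contextual Optimizer through Neighborhood Estimation (CONE) draws each run from an optimized static density, evaluated at the current SNE estimates and truncated between a floor $\lambda_L$ and a cap $\lambda_U$. We ask: *does CONE attain the exponent of the static rule that it imitates, or only the exponent supplied by its floor?*

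### 1.1 Challenges from feedback

A false selection is a rare event, and on that event the estimates are wrong. Convergence of the sampling density therefore does not settle the question. Suppose that the best decision looks both poor and nearly noiseless around some context. A plug-in rule then almost stops sampling it there, and the mistake persists. We call this *starvation*. Since only a few observations need to be misleading, starvation can be much more likely than an error under the static rule.

In a continuum the feedback is also spatial. The runs that enter the estimate at one context are ordered by the estimates at nearby contexts, whose own runs are ordered from farther away. We show that this dependence is what protects CONE.

### 1.2 Plug-in budget allocation

Static rate-optimal allocation goes back to Chen et al. (2000) and Glynn and Juneja (2004). Gao et al. (2019) and Cakmak et al. (2024) treat finitely many contexts. Sequential rules whose sampling proportions converge to the optimum are available (Chen and Ryzhov 2023).

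Their error exponents are another matter. In the closest earlier work, Wu and Zhou (2018) show that several plug-in rules with a fixed initial sample lose exponential decay. They restore it by spending a fixed fraction of the budget on initial sampling. Li and Wan (2026) examine further what tracking the optimal allocation does and does not imply. In finite problems, no adaptive rule can in general match the static oracle on all instances (Carpentier and Locatelli 2016, Degenne 2023; see also Goldberger 2026).

Shrinking-ball estimators come from continuous simulation optimization (Andradóttir and Prudius 2010, Kiatsupaibul et al. 2018). For SNE, Jin et al. (2023) prove two lower bounds on the exponent. Their Theorem 3 uses the local sampling density but covers only static rules. Their Theorem 2 covers CONE but uses only a global lower bound on the density, and it tends to zero as $\lambda_L\to0$.

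### 1.3 Gaps and Contributions

Jin et al. (2023) describe the rate of CONE as near optimal, but neither theorem gives this. We make four contributions.

1. We find the exact exponent of SNE under static sampling (Theorem 1).
2. We prove that CONE attains a fraction of this exponent that is independent of the floor, the cap and the dimension (Theorem 2).
3. We prove that the ratio of the two exponents tends to one as the dimension grows. The lower bound is uniform in the floor (Theorem 3).
4. We show that overlap is essential. With dyadic cells in place of balls, the exponent is $O(\lambda_L^{1/(1+\xi)}\ln(1/\lambda_L))$ (Theorem 4).

Section 2 defines the problem. Sections 3 and 4 treat static sampling and CONE, Section 5 treats cells, and Section 6 concludes. All proofs are in Section 7.

## 2. Problem Definition

There is a set $\chi$ of $K\ge2$ decisions and a compact convex context space $Y\subset\mathbb R^d$ with nonempty interior $Y^\circ$. We write $|\cdot|$ for volume. At stage $s$, a pair $(x_s,y_s)$ is drawn from a density $a^{(s)}$ on $\chi\times Y$ that is determined by the earlier runs. The simulator returns
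$$f_{x_s}(y_s)+\sigma_{x_s}(y_s)Z_s.$$

**Assumption 1.** The unknown functions $f_x$ and $\sigma_x$ are Lipschitz on $Y$, and $\sigma_x>0$.

**Assumption 2.** Each $Z_s$ is standard normal and independent of $(x_s,y_s)$ and the earlier runs.

Let $x^*(y)$ minimize $f_x(y)$, and let $MO$ be the set of contexts with several minimizers. Put
$$\Delta_x(y)=\Big|f_x(y)-\min_{x'\ne x}f_{x'}(y)\Big|,\qquad \zeta_x(y)=\frac{\Delta_x(y)^2}{4\sigma_x(y)^2}.$$

### 2.1 Estimation and allocation

Fix $\xi\in(0,1)$ and $c>0$. The ball $B(y,r_m)$ of radius $r_m=cm^{-\xi/d}$ has volume $V_m=Cm^{-\xi}$. Let $b_m(x,y)$ be the first $m$ runs of decision $x$ that fall in this ball. The *level* $\Psi^{(t)}_{x,y}$ is the largest $m$ for which these runs exist by stage $t$.

SNE estimates $f_x(y)$ and $\sigma_x(y)$ by the sample mean and standard deviation over $b_m(x,y)$, with $m=\Psi^{(t)}_{x,y}$. The selection $\hat x^{(t)}(y)$ minimizes the estimated mean.

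Let $h(w)=w-1-\ln w$, and let $w(\zeta)\ge1$ solve $h(w)=\zeta$. In Lambert notation, $w(\zeta)=-W_{-1}(-e^{-\zeta-1})$. For $0<\lambda_L\le\lambda_U<\infty$ define
$$\beta(\zeta)=\min\big\{\lambda_U,\ \max\{\lambda_L,\ w(\zeta)\zeta^{-1-\xi}\}\big\}.$$
CONE and its static target are
$$a^{(s)}(x,y)=\frac{\beta(\hat\zeta_x(y))}{S^{(s)}},\qquad a^*(x,y)=\frac{\beta(\zeta_x(y))}{S^*}.$$
Here $\hat\zeta$ is computed by SNE from the first $s-1$ runs, and $S^{(s)},S^*$ are normalizers. Wherever some level is below 2, we set $\hat\zeta=0$ and select arbitrarily. Forcing two initial runs per decision instead, as Jin et al. do, changes none of the results.

The decision loss is $\upsilon^{(t)}(y)=P\{\hat x^{(t)}(y)\ne x^*(y)\}$. With $N=t^{1/(1+\xi)}$, its lower and upper exponents are
$$R_-(y)=\liminf_{t\to\infty}-\frac{\ln\upsilon^{(t)}(y)}N,\qquad R_+(y)=\limsup_{t\to\infty}-\frac{\ln\upsilon^{(t)}(y)}N.$$

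**Remarks:** Expected opportunity cost has the same exponents. CONE's density lies between $\underline a=\lambda_L/(\lambda_UK|Y|)$ and $\bar a=\lambda_U/(\lambda_LK|Y|)$. The function $w$ is increasing and concave with $w(0)=1$. Hence $\beta$ is nonincreasing and
$$\beta(\theta\zeta)\ge\theta^{-1-\xi}\beta(\zeta)\qquad(\theta\ge1).\tag{1}$$
Throughout, $o(\cdot)$ and $O(\cdot)$ in the proofs refer to $t\to\infty$ with everything else fixed.

## 3. Exact Rate of Shrinking Neighborhood Estimation

Fix $y\in Y^\circ\setminus MO$ and drop it from $x^*,\Delta_x,\sigma_x,\zeta_x$. For a positive vector $\mathbf a=(a_x)_{x\in\chi}$ let
$$\psi_x=(Ca_x)^{1/(1+\xi)},\qquad I_x(u)=u\,h\big((\psi_x/u)^{1+\xi}\big),\quad 0<u\le\psi_x.$$
Under local density $a_x$, the typical level is $\psi_xN$, and $I_x(u)$ is the cost of reaching only level $uN$. The function $I_x$ decreases from $\infty$ to $0$. Define
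$$\Gamma_y(\mathbf a)=\min_{x\ne x^*}\ \min_{\substack{0<u\le\psi_x\\0<v\le\psi_{x^*}}}\left\{I_x(u)+I_{x^*}(v)+\frac{\Delta_x^2}{2(\sigma_x^2/u+\sigma_{x^*}^2/v)}\right\}.\tag{2}$$
Rescaling $u$ and $v$, and evaluating at $u=\psi_x$, $v=\psi_{x^*}$, give respectively
$$\Gamma_y(\theta\mathbf a)=\theta^{1/(1+\xi)}\Gamma_y(\mathbf a),\qquad \Gamma_y(\mathbf a)\le2\min_x\zeta_x\psi_x.\tag{3}$$

For a set $B$ of contexts and a set $I$ of stages, let $\#_x(B,I)$ count the runs of $x$ in $B$ during $I$. Its compensator is
$$A_x(B,I)=\sum_{s\in I}\int_{B\cap Y}a^{(s)}(x,z)\,dz.$$
We omit $I$ when $I=\{1,\dots,t\}$.

**Lemma 1.** *Let $\mathcal A_t$ be the event that $A_x(B(y,r_m))\ge a_xtV_m$ for all $x$ and all integers $\sqrt N\le m\le2\psi_xN$. Under any sampling rule,*
$$P\{\hat x^{(t)}(y)\ne x^*,\ \mathcal A_t\}\le\exp\{-N\Gamma_y(\mathbf a)+o(N)\}.$$

**Theorem 1.** *Under a static density $a$ that is positive and continuous at $y$ for each decision,*
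$$R_-(y)=R_+(y)=\Gamma_y(a(\cdot,y)).$$
*Moreover $H'_y\le\Gamma_y\le3H'_y$, where $H'_y=\min_x\psi_x\zeta_xw(\zeta_x)^{-1/(1+\xi)}$.*

**Remarks:** The quantity $H'_y$ is the static bound that Jin et al. (2023) optimize, so their criterion is within a factor of three of the true exponent. The distinction between too few runs and misleading runs is theirs. The exact exponent adds the two costs.

## 4. Rate of CONE

From now on the runs are generated by CONE. We write $\Gamma^*_y=\Gamma_y(a^*(\cdot,y))$ and
$$\zeta_0=\min\{1,\min_x\zeta_x\},\qquad\kappa(y)=\max_x\zeta_x/\zeta_0\ \ge1.$$

### 4.1 Misleading contexts and their removal

Call a sequence of events *negligible* if $N^{-1}\ln P\to-\infty$. Put
$$m_0=\lceil N/\ln t\rceil,\qquad s_0=\lceil t/\ln\ln t\rceil.$$
In the lower bounds on $R_-$, the floor serves only to start the analysis, through the next lemma.

**Lemma 2.** *Fix $\epsilon>0$. Outside a negligible event the following hold.*

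*(i) $\Psi^{(s_0)}_{x,z}\ge m_0$ for all $x$ and $z$.*

*(ii) Uniformly in $x$, $z$ and $m_0\le m\le\Psi^{(t)}_{x,z}$, the sample mean and standard deviation over $b_m(x,z)$ are*
$$f_x(z)+\sigma_x(z)\bar Z+o(1)\quad\text{and}\quad\sigma_x(z)\,\mathrm{sd}(Z)+o(1).$$
*Here $\bar Z$ and $\mathrm{sd}(Z)$ are the same statistics of the $Z_i$.*

*(iii) $|S^{(s)}/S^*-1|\le\epsilon$ for $s_0<s\le t$.*

Fix $\kappa\ge\kappa(y)$ and parameters $\epsilon\in(0,1/20]$, $\gamma>0$, $\eta\in(0,1]$. Set
$$a_0=\min_xa^*(x,y),\qquad n=(Ca_0t)^{1/(1+\xi)},\qquad\alpha=\epsilon\sqrt{\zeta_0},$$
$$\Lambda=\gamma\zeta_0n,\qquad J=\Lambda/\alpha^2=\gamma n/\epsilon^2.$$
Thus $n$ is the smallest typical level at $y$. We shall discard events of probability about $e^{-\Lambda}$.

A level $m$ with $m_0\le m\le\Psi^{(t)}_{x,z}$ is *misleading* for $(x,z)$ if the average of $g(Z_i)$ over $b_m(x,z)$ is at least $\alpha$ for one of
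$$g(u)=u,\qquad g(u)=-u,\qquad g(u)=(1-u^2)/\sqrt2.\tag{4}$$
For each *class* $M\in\{m_0,2m_0,4m_0,\dots\}$, let $\mathcal B_M$ be the set of contexts at which some decision has a misleading level in $[M,2M)$.

**Lemma 3.** *Suppose that either $\eta\ge2\gamma/\epsilon^2$ or $d\ge d_0(\xi,K,\kappa,\lambda_U,\epsilon,\gamma,\eta)$. Outside an event of probability at most $e^{-\Lambda+o(N)}$,*
$$|\mathcal B_M|\le\frac{48KJ}{M}V_M\quad(M<\eta n),\qquad\sum_{M\ge\eta n}|\mathcal B_M|\le\frac\epsilon2V_{2\kappa n}.$$

For small $M$, the set $\mathcal B_M$ can still be far larger than the neighborhood of $y$. The key lemma says that it cannot keep $y$ starved for long.

**Lemma 4.** *There is $C_1=C_1(\xi,K)$ with the following property. Assume the hypothesis of Lemma 3 and*
$$\tau:=C_1\eta^\xi(\eta+\gamma/\epsilon^2)<1.$$
*Then there is $\varrho>0$ such that, outside an event of probability at most $e^{-\Lambda+o(N)}$, some random set $\mathcal D$ with $|\mathcal D|\le\epsilon V_{2\kappa n}$ satisfies*
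$$a^{(s)}(x,z)\ge(1-10\epsilon)\,a^*(x,y)\qquad\text{for all }x\in\chi,\ z\in B(y,\varrho)\setminus\mathcal D,\ \tau t<s\le t.$$

**Remarks:** The proof sweeps a hyperplane across the starved region. A context at the front has half of its ball in well-sampled territory, in any dimension. It passes level $2M$ within about $t(M/n)^{1+\xi}$ stages, however little it is sampled itself. Lemma 3 allows about $J/M$ such steps in class $M$, and the total time is a convergent geometric series because $\xi>0$. Eroding a finite defect from its boundary is a familiar idea in the theory of monotone cellular automata (Toom 1980).

### 4.2 Convergence rate

**Theorem 2.** *There is $c_0=c_0(\xi,K)>0$ such that, for every dimension, all $0<\lambda_L\le\lambda_U<\infty$, every instance and every $y\in Y^\circ\setminus MO$,*
$$R_-(y)\ge\frac{c_0}{\kappa(y)}\,\Gamma^*_y.$$

**Remarks:** Since $\zeta_x$ is bounded on $Y$, the right side is a fixed positive number for all small $\lambda_L$. For two decisions, $\kappa(y)$ is at most the larger of $\max_x\zeta_x$ and the ratio of the two variances. The guaranteed fraction is then uniform over contexts, however close they are to $MO$.

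**Theorem 3.** *Fix $\xi,K,\lambda_U$, a bound $\kappa\ge1$, and $\delta>0$.*

*(a) For all $d$ above a threshold that depends only on these, every $\lambda_L\in(0,\lambda_U]$, every instance and every $y\in Y^\circ\setminus MO$ with $\kappa(y)\le\kappa$,*
$$R_-(y)\ge(1-\delta)\Gamma^*_y.$$

*(b) If the threshold may also depend on $\lambda_L$ and on a positive lower bound for $\zeta_0$, then also*
$$R_+(y)\le(1+\delta)\Gamma^*_y.$$

**Remarks:** In high dimension, the ball around a typical point of $B(y,r)$ barely overlaps $B(y,r)$. The runs that cause an error at $y$ are then almost disjoint from the runs that decide how often $y$'s ball is sampled. CONE in effect splits its sample without being designed to.

The same guarantees hold for the total decision loss away from ties.

**Proposition 1.** *Let $Y_{sub}\subset Y^\circ\setminus MO$ be compact, and let $P_Y$ be a probability measure on $Y$. Then*
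$$\liminf_{t\to\infty}-\frac1N\ln\int_{Y_{sub}}\upsilon^{(t)}\,dP_Y\ \ge\ \inf_{y\in Y_{sub}}\frac{c_0\,\Gamma^*_y}{\kappa(y)}.$$
*If Theorem 3(a) applies throughout $Y_{sub}$, the right side can be replaced by $(1-\delta)\inf_{Y_{sub}}\Gamma^*_y$.*

## 5. Comparison with Non-overlapping Neighborhoods

Let $Y=[0,1]^d$. For $z\in[0,1)^d$, let $Q_m(z)$ be the smallest half-open dyadic cube that contains $z$ and has volume at least $\min\{1,V_m\}$. *Cell CONE* is CONE with $Q_m(z)$ in place of $B(z,r_m)$. It has the same static target, and its neighborhoods shrink at the same speed.

**Theorem 4.** *Fix the instance, $\xi,c,\lambda_U$ and $y\in Y^\circ\setminus MO$. There is $C'<\infty$ such that, for all small $\lambda_L$, Cell CONE satisfies*
$$R_+(y)\le C'\lambda_L^{1/(1+\xi)}\ln(1/\lambda_L).$$

**Remarks:** This is the starvation mechanism of Wu and Zhou (2018), operating inside one cell. By Theorem 2, replacing cells by balls improves the exponent by an unbounded factor as $\lambda_L\to0$.

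## 6. Conclusion

CONE's exponent is not determined by its floor. Overlapping neighborhoods remove starved regions quickly enough to preserve a fixed fraction of the static exponent, and in high dimension they preserve nearly all of it.

The results are asymptotic. The floor must be positive, and its size enters the lower-order terms. The budget tends to infinity before the dimension does, and our constants are not meant for numerical use. The exact ratio $R_-(y)/\Gamma^*_y$ in a fixed dimension remains open.

## 7. Proof of statements

We use four standard facts.

**(F1)** For deterministic bounded functions $\theta_s$, the inequality $1+u\le e^u$ shows that
$$\exp\sum_{s\le t}\Big\{\theta_s(x_s,y_s)-\sum_x\int_Y(e^{\theta_s(x,z)}-1)\,a^{(s)}(x,z)\,dz\Big\}$$
is a supermartingale. In particular, for a fixed decision, set of contexts and set of stages,
$$P\{\#\le m,\ A\ge\mu\}\le e^{m-\mu/2},\qquad P\{\#\ge m,\ A\le\mu\}\le(e\mu/m)^m.\tag{5}$$

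**(F2)** Each $g$ in (4) satisfies $Ee^{\theta g(Z)}\le e^{\theta^2/2}$ for $\theta\ge0$. Let $W_s\ge0$ be determined by $(x_s,y_s)$ and the earlier runs. Then $\exp\sum_s\{\theta W_sg(Z_s)-\theta^2W_s^2/2\}$ is a supermartingale, and so is its product with the process in (F1). Hence, for $u,q>0$,
$$P\Big\{\sum_{s\le t}W_sg(Z_s)\ge u,\ \sum_{s\le t}W_s^2\le q\Big\}\le e^{-u^2/(2q)}.\tag{6}$$
For $g(u)=u$ the weights may have either sign.

**(F3)** Fix disjoint subsets of $\chi\times Y$. The noises of the successive runs in these subsets can be realized as independent i.i.d. standard normal sequences, one for each subset.

**(F4)** For any law $\tilde P$ and event $\mathcal E$,
$$\tilde P(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(\tilde P\|P)+\ln2.$$
In particular, if the divergence is $O(N)$, negligible events have $\tilde P$-probability $o(1)$.

### 7.1 Lemma 1

*Proof.* On $\mathcal A_t$, the ball of level $\lceil\sqrt N\rceil$ has compensator at least of order $N^{1+\xi/2}$. By (5), it is negligible that $\mathcal A_t$ occurs and some level at $y$ is below $\sqrt N$.

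It remains to fix $x\ne x^*$ and levels $\Psi^{(t)}_{x,y}=m$ and $\Psi^{(t)}_{x^*,y}=m'$, both at least $\sqrt N$. There are at most $Kt^2$ choices.

Let $\mathbf a'=(1-\epsilon)\mathbf a$, with associated $\psi'_x$ and $I'_x$. We have $\#_x(B(y,r_{m+1}))\le m$. If $m\le\psi'_xN$, then on $\mathcal A_t$ the compensator of this ball is at least $a'_xtV_m$ for large $t$. Choosing $e^\theta=a'_xtV_m/m\ge1$ gives
$$(1-e^{-\theta})A_x(B(y,r_{m+1}))-\theta\,\#_x(B(y,r_{m+1}))\ge mh(e^\theta)=NI'_x(m/N).$$
If $m>\psi'_xN$, take $\theta=0$. Do the same for $x^*$.

If the estimate of $x$ does not exceed that of $x^*$, then $\sum_iW_iZ_i\ge\Delta_x-o(1)$. Here $W_i=\sigma_{x^*}(y_i)/m'$ on $b_{m'}(x^*,y)$, $W_i=-\sigma_x(y_i)/m$ on $b_m(x,y)$, and $W_i=0$ otherwise. Also
$$\sum_iW_i^2\le(1+o(1))(\sigma_x^2/m+\sigma_{x^*}^2/m').$$

Apply Markov's inequality to the product supermartingale of (F2). The two count exponents and the Gaussian exponent add. The Gaussian exponent increases with $m$ and $m'$, so the sum is at least $(1-o(1))N\Gamma_y(\mathbf a')$, uniformly in $m,m'$. Let $\epsilon\to0$ and use (3). ∎

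### 7.2 Theorem 1

*Proof.* By continuity, $\mathcal A_t$ holds surely for $\mathbf a=(1-\epsilon)a(\cdot,y)$ and large $t$. Lemma 1 and (3) give $R_-\ge\Gamma_y$.

For the converse, let $(x,u,v)$ attain (2), and put $m=\lfloor uN\rfloor$ and $m'=\lfloor vN\rfloor$. Stirling's formula for the multinomial law gives
$$P\{\#_x(B(y,r_{m+1}))=m,\ \#_{x^*}(B(y,r_{m'+1}))=m'\}=e^{-N(I_x(u)+I_{x^*}(v))+o(N)}.$$
On this event the two levels are at most $m$ and $m'$. We may remove the negligible part on which some level at $y$ is below $\sqrt N$.

Given the design, the difference of the two estimates is then normal. Its mean is $\Delta_x+o(1)$ and its variance is at least $(1-o(1))(\sigma_x^2/m+\sigma_{x^*}^2/m')$. The normal tail gives $R_+\le\Gamma_y$.

Finally let $u_x=\psi_xw(\zeta_x)^{-1/(1+\xi)}$, so that $I_x(u_x)=u_x\zeta_x$ and $H'_y=\min_xu_x\zeta_x$. If $u\le u_x$ or $v\le u_{x^*}$, one of the first two terms in (2) is at least $H'_y$. Otherwise the third term is at least $\min\{u\zeta_x,v\zeta_{x^*}\}\ge H'_y$.

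For the upper bound, take a decision $x$ that attains $H'_y$. Pair it with $x^*$, or with the runner-up if $x=x^*$. Give it the value $u_x$, and give its partner the typical value $\psi$. The objective is then at most $u_x\zeta_x+2u_x\zeta_x$. ∎

### 7.3 Lemma 2

*Proof.* (i) There are $t^{O(1)}$ balls of radius $r_{m_0}/2$, centered in $Y$, such that every $B(z,r_{m_0})$ with $z\in Y$ contains one of them. By convexity, each meets $Y$ in volume at least a constant times $V_{m_0}$. Since $a^{(s)}\ge\underline a$, its compensator at stage $s_0$ is at least of order $N(\ln t)^\xi/\ln\ln t$. Apply (5) and a union bound.

(ii) Since $Ee^{Z^2/4}=\sqrt2$, the probability that some $m\ge m_0$ of the variables $Z_1,\dots,Z_t$ have mean square above $\ln^2t$ is at most
$$\sum_{m\ge m_0}\big(\sqrt2\,t\,e^{-(\ln t)^2/4}\big)^m.$$
This is negligible. Each observation in $b_m(x,z)$ differs from $f_x(z)+\sigma_x(z)Z_i$ by $O(r_{m_0})(1+|Z_i|)$. These differences have root mean square $O(r_{m_0}\ln t)=o(1)$, which proves (ii).

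(iii) Fix $\iota>0$ and a decision $x$. Call $z$ inaccurate if $|\bar Z|>\iota$ or $|\mathrm{sd}(Z)-1|>\iota$ at some level in $[m_0,t]$. Let $k=\lceil\ln^2t\rceil$. By (F3) and Chernoff's bound, $k$ fixed contexts with disjoint balls of radius $r_{m_0}$ are all inaccurate with probability at most $(4te^{-c_\iota m_0})^k$, where $c_\iota>0$.

Suppose the inaccurate set has volume at least $\iota$. Since $k2^dV_{m_0}\to0$, its $k$-tuples with disjoint balls have measure at least $(\iota/2)^k$. By Fubini's theorem and Markov's inequality, this has probability at most $(8t|Y|\iota^{-1}e^{-c_\iota m_0})^k$, which is negligible.

The weight $\beta(\hat\zeta_x)$ is a bounded continuous function of the estimated means and positive standard deviations, including at ties. Taking $\iota$ small and using (i) and (ii) proves (iii). ∎

### 7.4 Lemma 3

*Proof.* Fix a class $M$, a decision $x$ and a function $g$ from (4). Let $U$ be the set of contexts that have a misleading level of this type in $[M,2M)$, and let $m(z)$ be the least such level. Then $\mathcal B_M$ is a union of $3K$ such sets.

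For a fixed tuple $(z_j,m_j)_{j\le k}$ with $m_j\in[M,2M)$, let $W_i$ be the number of $j$ with $i\in b_{m_j}(x,z_j)$. If every $m_j$ is misleading, then $\sum_iW_ig(Z_i)\ge kM\alpha$. By (6),
$$P\Big\{\text{every }m_j\text{ is misleading},\ \sum_{i\le t}W_i^2\le\frac{k^2M^2}{2J}\Big\}\le e^{-J\alpha^2}=e^{-\Lambda}.\tag{7}$$

*Classes $M<\eta n$.* Suppose that $|U|\ge16JV_M/M$, and let $k=\lceil16J/M\rceil=O(\ln t)$. As in Maurey's empirical method (Pisier 1981), draw $z_1,\dots,z_k$ independently and uniformly from $U$, and take $m_j=m(z_j)$.

Let $p_i$ be the fraction of $z\in U$ for which $i\in b_{m(z)}(x,z)$. Any such $z$ lies within $r_M$ of $y_i$, so $p_i\le V_M/|U|\le M/(16J)$. Also $\sum_ip_i\le2M$. The mean of $\sum_iW_i^2$ over the draw is therefore at most
$$\sum_i(kp_i+k^2p_i^2)\le2M\Big(k+\frac{k^2M}{16J}\Big)\le\frac{k^2M^2}{4J}.$$

Hence the event in (7) occurs, for some choice of levels, on a set of tuples of measure at least $|U|^k/2\ge t^{-k}/2$. By Fubini's theorem and Markov's inequality, this has probability at most $2(t^2|Y|)^ke^{-\Lambda}=e^{-\Lambda+o(N)}$. A union bound over $M,x,g$ proves the first claim.

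*Classes $M\ge2J$.* By (6), a fixed level $m\ge2J$ is misleading at a fixed pair with probability at most $3e^{-m\alpha^2/2}\le3e^{-\Lambda}$. Markov's inequality gives $\sum_{M\ge2J}|\mathcal B_M|\le1/t=o(V_n)$, outside an event of probability $t^{O(1)}e^{-\Lambda}$. If $\eta\ge2\gamma/\epsilon^2$, then $\eta n\ge2J$ and the proof is complete.

*Classes $\eta n\le M<2J$, for large $d$.* Let
$$k=\lceil8J/M\rceil\le k_0:=1+8\gamma/(\epsilon^2\eta).$$
Fix a tuple whose centers are at least $r_M/2$ apart. Any two of the balls $B(z_j,r_M)$ intersect inside a ball of radius $r_M\sqrt{15/16}$. So the set $O$ of points covered at least twice satisfies $|O|\le k_0^2(15/16)^{d/2}V_M$.

Put $\Theta=\max\{1,\lambda_U\kappa^{1+\xi}\}$. Since $\max_x\zeta_x\le\kappa$, we have $\lambda_U/S^*\le\Theta a_0$. On the event of Lemma 2, for large $t$,
$$A_x(O)\le(\bar as_0+2\Theta a_0t)|O|\le3\Theta k_0^2(15/16)^{d/2}\eta^{-\xi}n.$$

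Let $\omega=\eta^2\epsilon^2/(4\gamma)$. For $d\ge d_0$, (5) shows that this bound and $\#_x(O)\ge\omega n$ hold together with probability at most $e^{-\gamma n}\le e^{-\Lambda}$. If instead $\#_x(O)<\omega n\le M^2/(4J)$, then
$$\sum_iW_i^2\le2kM+k^2\#_x(O)\le\frac{k^2M^2}{2J},$$
and (7) applies. So the event of Lemma 2 occurs with all $k$ levels misleading with probability at most $2e^{-\Lambda}$.

If $|U|\ge2k2^{-d}V_M$, the separated tuples in $U^k$ have measure at least $(|U|/2)^k$. The same Fubini argument gives $|\mathcal B_M|\le6Kk_02^{-d}V_M$, outside an event of probability at most $e^{-\Lambda+o(N)}$. The sum over these classes is at most
$$\frac{6Kk_02^{-d}V_{\eta n}}{1-2^{-\xi}}.$$
After enlarging $d_0$, this is at most $\epsilon V_{2\kappa n}/4$. ∎

### 7.5 Lemma 4

*Proof.* We work on the events of Lemmas 2 and 3.

*Step 1: contexts that are not misled are well sampled.* Let $s>s_0$, and suppose that no decision's current level at $z$ is misleading. First take $z=y$ and omit the $o(1)$ terms of Lemma 2(ii).

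Each estimated mean is within $\alpha\sigma_x\le\epsilon\Delta_x/2$ of the truth. Since $\Delta_{x^*}\le\Delta_x$, every estimated gap is at most $(1+\epsilon)\Delta_x$. Also $\mathrm{sd}(Z)^2\ge1-\sqrt2\alpha-\alpha^2\ge1-2\epsilon$. By (1) and Lemma 2(iii),
$$\frac{a^{(s)}(x,z)}{a^*(x,y)}\ge\frac{(1-2\epsilon)^2}{(1+\epsilon)^5}\ge1-9\epsilon.$$

By continuity there is $\varrho>0$, with $B(y,2\varrho)\subset Y$, such that for large $t$ every $z\in B(y,2\varrho)$ without a misleading current level satisfies
$$a^{(s)}(x,z)\ge(1-10\epsilon)a^*(x,y)\ge a_0/2\qquad\text{for all }x.\tag{8}$$

*Step 2: localization.* By Lemma 3, $\bigcup_M\mathcal B_M$ has volume $O(V_n\ln^2t)$. Between the radii $\varrho$ and $2\varrho$ around $y$ there are $\lfloor\varrho/r_{m_0}\rfloor$ disjoint shells of width $r_{m_0}$. This number exceeds a positive power of $t$, so one shell meets the union in volume $o(V_n)$.

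Let $D$ be the ball enclosed by that shell. Let $\mathcal D$ consist of the shell's part of the union, together with all $\mathcal B_M$ for $M\ge\eta n$. Then $|\mathcal D|\le\epsilon V_{2\kappa n}$. From now on, only classes $M<\eta n$ are considered.

*Step 3: the sweep.* Put $\delta_0=(1-2^{-\xi})/16$. For each class $M$, cut $\mathbb R^d$ along the first coordinate $z^{(1)}$ into slabs that each contain volume at most $\delta_0V_M$ of $\mathcal B_M$. By Lemma 3, at most $48KJ/(\delta_0M)$ cuts suffice.

Let $\mathcal P_M$ be the partition made by the cuts of all classes $M'\ge M$. It has at most $1+96KJ/(\delta_0M)$ slabs. A *piece of class $M$* is a set $\mathcal B_M\cap D\cap\Sigma$ with $\Sigma\in\mathcal P_M$. There are $O(\ln t)$ pieces in all. Order them by decreasing left endpoint of the slab, allowing $-\infty$, and break ties by increasing $M$.

Consider a piece of class $M$ with left endpoint $l$. For $M'<M$, the partition $\mathcal P_{M'}$ refines $\mathcal P_M$, so all of its slabs that meet $\{z^{(1)}>l\}$ come earlier. For each $M'\ge M$, only one slab that meets this half-space fails to come earlier. So the present and later pieces occupy, in this half-space, a volume of at most
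$$\delta_0\sum_{M'\ge M}V_{M'}\le V_M/16\le V_{2M}/8.$$
Also $|\mathcal D|\le V_{2M}/8$.

For $z$ in the present piece, at least half of $B(z,r_{2M})$ lies in the half-space. Therefore
$$\big|B(z,r_{2M})\setminus(\mathcal D\cup\text{present and later pieces})\big|\ge V_{2M}/4.\tag{9}$$
This ball lies within $D$ and its shell.

Call a piece of class $M$ *cleared* once every decision has level at least $2M$ at each of its points. Levels never decrease, so misleading levels in $[M,2M)$ are never current there again. Hence (8) holds at each point of $D$ or its shell that lies outside $\mathcal D$ and outside all uncleared pieces.

*Step 4: a uniform bound on delays.* Consider lists of at most $\ln^2t$ triples $(x_j,B_j,I_j)$. Here $x_j$ is any decision, $B_j\subset Y$ is a ball, and the $I_j$ are disjoint intervals of stages. For a fixed list, (F1) gives
$$P\Big\{\sum_j\big[\tfrac12A_{x_j}(B_j,I_j)-\#_{x_j}(B_j,I_j)\big]>\Lambda\Big\}\le e^{-\Lambda}.$$

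There are $e^{O(\ln^3t)}$ lists whose centers and radii lie on a grid of mesh $t^{-2}$. Every ball contains a grid ball, possibly empty, whose volume is smaller by $O(t^{-2})$. Also $a^{(s)}\le\bar a$. Applying the bound to the sublist of positive terms, we obtain
$$\sum_je_j\le\Lambda+1,\qquad e_j:=\big[\tfrac12A_{x_j}(B_j,I_j)-\#_{x_j}(B_j,I_j)\big]_+,\tag{10}$$
for all lists at once, outside an event of probability at most $e^{-\Lambda+o(N)}$. In particular, the list may depend on the whole sample path.

*Step 5: duration of the sweep.* Let $T_0=s_0$. Let $T_j$ be the first stage from $T_{j-1}$ on at which piece $j$ is cleared, or $t$ if this does not happen by stage $t$. Write $M_j$ for the class of piece $j$, and put $I_j=(T_{j-1},T_j]$.

If $I_j$ is nonempty, some decision $x_j$ has level below $2M_j$ at stage $T_j-1$, at some point $z_j$ of the piece. With $B_j=B(z_j,r_{2M_j})$, this gives $\#_{x_j}(B_j,I_j)\le2M_j$. All earlier pieces are cleared throughout $I_j$, so (8) and (9) give
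$$A_{x_j}(B_j,I_j)\ge(T_j-T_{j-1})\,a_0V_{2M_j}/8.$$

Since $a_0tV_m=n^{1+\xi}m^{-\xi}$, it follows that
$$T_j-T_{j-1}\le32\,t\,n^{-1-\xi}M_j^\xi(2M_j+e_j).$$
Summing over the pieces and using (10),
$$T_{\rm last}\le s_0+\frac{32t}{n^{1+\xi}}\Big[\sum_{M<\eta n}\Big(1+\frac{96KJ}{\delta_0M}\Big)2M^{1+\xi}+(\Lambda+1)(\eta n)^\xi\Big].$$

The sums over $M$ are geometric. Moreover $s_0=o(t)$, and $\Lambda+1\le J=\gamma n/\epsilon^2$ for large $t$. Hence $T_{\rm last}\le\tau t<t$ for a suitable $C_1(\xi,K)$. All pieces are cleared by that stage, and afterwards (8) holds on $D\setminus\mathcal D$. ∎

### 7.6 Theorems 2 and 3(a), and Proposition 1

*Proof.* Take $\mathbf a=a^*(\cdot,y)$. By (1), $\psi_xN\le\kappa n$ for every $x$. So $\mathcal D$ occupies at most a fraction $\epsilon$ of each ball that appears in Lemma 1, and these balls lie in $B(y,\varrho)$ for large $t$.

The conclusion of Lemma 4 therefore implies the event $\mathcal A_t$ for the vector $(1-\tau)(1-11\epsilon)\mathbf a$. By (3), $N\Gamma^*_y\le2\kappa\zeta_0n=2\kappa\Lambda/\gamma$. Lemmas 1 and 4 now give
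$$R_-(y)\ge\min\Big\{\frac\gamma{2\kappa},\ (1-\tau)(1-11\epsilon)\Big\}\,\Gamma^*_y.\tag{11}$$

For Theorem 2, take $\kappa=\kappa(y)$, $\epsilon=1/20$ and $\eta=2\gamma/\epsilon^2$. Choose $\gamma=\gamma(\xi,K)$ so small that $\eta\le1$ and $\tau\le1/2$. Then (11) gives the theorem with $c_0=\min\{\gamma/2,\,9/40\}$.

For Theorem 3(a), take $\gamma=2\kappa$ and $\epsilon=\min\{\delta/12,\,1/20\}$. Choose $\eta$ so small that $\tau\le\epsilon$, and then take $d\ge d_0$. None of these choices involves $\lambda_L$.

For Proposition 1, note that the proof of Lemma 1 is unchanged if the balls and the loss are taken at points $y_t\to y$. Lemma 4 covers these balls too. So (11) also bounds the exponent of $\upsilon^{(t)}(y_t)$.

Choose $y_t\in Y_{sub}$ so that $\upsilon^{(t)}(y_t)$ is at least half its supremum over $Y_{sub}$. Every subsequence has a further subsequence that converges in $Y_{sub}$, which proves the claim. ∎

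### 7.7 Theorem 3(b)

*Proof.* Below, $C_2$ denotes constants that depend only on $\xi,\kappa,\lambda_U/\lambda_L$ and the lower bound for $\zeta_0$. Fix a small $\epsilon>0$, and write $a_x=a^*(x,y)$.

Let $(x',u_{x'},u_{x^*})$ attain (2), and let $x$ range over $\{x',x^*\}$. By (3), $I_x(u_x)\le2\kappa\psi_x$. Hence $m_x=\lceil u_xN\rceil$ lies in $[n/C_2,C_2n]$. Put $B_x=B(y,r_{m_x})$ and
$$v_0=\frac{\sigma_{x'}^2}{u_{x'}}+\frac{\sigma_{x^*}^2}{u_{x^*}},\qquad\mu_{x^*}=\frac{(1+\epsilon)\Delta_{x'}\sigma_{x^*}}{u_{x^*}v_0},\qquad\mu_{x'}=-\frac{(1+\epsilon)\Delta_{x'}\sigma_{x'}}{u_{x'}v_0}.$$

Define $\tilde P$ by two changes at every stage.

- Rescale CONE's density on each set $\{x\}\times B_x$, and on the complement of their union, so that $\{x\}\times B_x$ has probability $q_x=(1+\epsilon)m_x/t$.
- Give each run in $\{x\}\times B_x$ the noise law $\mathcal N(\mu_x,1)$.

Both the new density and $a^{(s)}$ are within a factor $C_2$ of $a_0$. Let $p_x^{(s)}=\int_{B_x}a^{(s)}(x,z)\,dz$. The chain rule gives
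$$\mathrm{KL}(\tilde P\|P)=\tilde E\sum_{s\le t}\sum_xq_x\,h\big(p^{(s)}_x/q_x\big)+(1+\epsilon)^3\frac{N\Delta_{x'}^2}{2v_0}+o(N).\tag{12}$$
This is $O(N)$, so by (F4) the conclusions of Lemma 2 hold with $\tilde P$-probability tending to one. Also $|\mu_x|\le C_2$, because $u_x\mu_x^2/2\le(1+\epsilon)^2\Gamma^*_y$.

With $\tilde P$-probability tending to one, $\#_x(B_x)\ge m_x$ for both decisions. All runs in the two estimates at $y$ are then shifted. The estimate of $x^*$ exceeds that of $x'$ by $\epsilon\Delta_{x'}+o(1)$ in probability, so the selection is false with $\tilde P$-probability tending to one.

It remains to evaluate $p^{(s)}_x$. Let $r$ be the smaller radius of the two balls, and fix $z\in B_{x'}\cup B_{x^*}$ with $\|z-y\|\ge r/2$. This excludes at most a fraction $2^{-d}$ of either ball. By Lemma 2(i) and (5), the levels at $z$ stay in $[m_0,C_2n]$ from stage $s_0$ to stage $t$, with probability tending to one.

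For $m$ in this range and large $d$, we claim that
$$|B(z,r_m)\cap B_x|\le V_m/d.$$
This is immediate if $V_m\ge d|B_x|$. Otherwise the volumes of $B(z,r_m)$, $B_x$ and $B(y,r)$ are within a factor $C_2d$ of each other. Their radii are then within a factor two, so $\|z-y\|$ is at least a quarter of the largest radius. The intersection has volume at most $C_2d(63/64)^{d/2}V_m\le V_m/d$.

Each run in $b_m(x,z)$ is therefore shifted with conditional probability at most $C_2/d$. By Azuma's inequality and a union bound over $m$, the shifted fraction is at most $2C_2/d$ at all these levels, with probability tending to one.

For every decision, the centered noises have mean $o(1)$ and standard deviation $1+o(1)$ at all these levels, by (F3). The shifts change these statistics by at most $C_2d^{-1/2}$. For large $d$, Lemma 2 then gives $|a^{(s)}(x,z)/a_x-1|\le\epsilon$ for all $s_0<s\le t$, with probability tending to one uniformly in $z$.

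By Fubini's theorem and the bounds on the densities,
$$\tilde E\,\big|p^{(s)}_x/(a_x|B_x|)-1\big|\le2\epsilon\qquad(s_0<s\le t)$$
for large $d$ and then large $t$. The function $h$ is Lipschitz on the relevant range, so (12) is at most $N\Gamma^*_y+C_2\epsilon n$.

By Theorem 1, $N\Gamma^*_y\ge NH'_y\ge n/C_2$. Now (F4) gives $R_+(y)\le(1+C_2\epsilon)\Gamma^*_y$. Choose $\epsilon$ with $C_2\epsilon\le\delta$. ∎

### 7.8 Theorem 4

*Proof.* Lemma 2 holds for cubes, with the same proof. Below, $C'$ denotes constants that do not depend on $\lambda_L$.

At stage $s$, let $\Psi=\Psi^{(s-1)}_{x^*,y}$ and $Q^{(s)}=Q_{\Psi+1}(y)$. Call run $s$ *marked* if $x_s=x^*$ and $y_s\in Q^{(s)}$. Two facts follow from the nesting of the cubes.

- Every run in any $b_m(x^*,y)$ is marked, because the level is below $m$ when that run is drawn.
- Every $z\in Q^{(s)}$ has the same current estimates for $x^*$ as $y$, because $Q_j(z)=Q_j(y)$ for $j\le\Psi+1$.

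Under $\tilde P$, let each marked run return an independent $\mathcal N(F,\varsigma^2)$ observation, where
$$F=\max_{x,z}f_x(z)+2,\qquad\varsigma=\tfrac18(\lambda_L/4)^{1/(2\xi)}.$$
Leave everything else unchanged. For small $\lambda_L$, each marked run contributes at most $C'\ln(1/\lambda_L)$ to $\mathrm{KL}(\tilde P\|P)$.

Apply (5) under $\tilde P$ to the cube $Q_m(y)$, with $m=\lfloor(C\underline a(s-1)/4)^{1/(1+\xi)}\rfloor$. For large $s$ it gives $\Psi\ge m$, and hence
$$|Q^{(s)}|\le C'(\lambda_Ls)^{-\xi/(1+\xi)},\tag{13}$$
except with probability $e^{-m}$. These exceptional probabilities are summable in $s$.

Since $a^{(s)}\le\bar a$, the expected number of marked runs is $O(N)$, and the stages up to $s_0$ contribute $o(N)$. By (F4), the conclusions of Lemma 2 hold with $\tilde P$-probability tending to one.

The following also hold for all $s_0<s\le t$, with $\tilde P$-probability tending to one.

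- On $Q^{(s)}$, the estimated mean of $x^*$ exceeds $F-\frac12$, and its estimated standard deviation is at most $2\varsigma$. This follows from the two facts above and a union bound over levels.
- Outside a set of volume $1/t$, the estimated means of all other decisions are below $F-\frac32$. Their noises are unchanged, so this follows from Lemma 2(ii), (6) and Markov's inequality.

On $Q^{(s)}$ minus that set, $\hat\zeta_{x^*}\ge1/(16\varsigma^2)\ge(4/\lambda_L)^{1/\xi}$. Since $w(\zeta)\le2(1+\zeta)$, we have $w(\zeta)\zeta^{-1-\xi}\le4\zeta^{-\xi}$ for $\zeta\ge1$. So the weight of $x^*$ there equals $\lambda_L$, and its density is at most $2\lambda_L/S^*\le C'\lambda_L$.

Together with (13), this bounds the expected number of marked runs by
$$C'\lambda_L\sum_{s\le t}(\lambda_Ls)^{-\xi/(1+\xi)}+o(N)\le C'\lambda_L^{1/(1+\xi)}N+o(N).$$

Under $\tilde P$, the final estimate of $x^*$ at $y$ converges in probability to $F$, and the other estimates converge to their true values. So the selection is false with probability tending to one, and (F4) gives the stated bound. ∎
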